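# Mallows criterion for nonlinear estimators in heteroskedastic regressions with many regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a feasible Mallows criterion for nonlinear estimators of a regression mean. The errors are independent with bounded fourth moments, and each may have its own unknown distribution. We require a linear model that approximates the mean, has leverages bounded away from one, and has vanishing off-diagonal projection entries. Its dimension may be proportional to the sample size $n$. The penalty is a series of leave-out corrections that reduces to the penalty of Anatolyev (2021) for least squares. For an estimator built from $D$ rounds of bounded linear maps and coordinatewise Lipschitz functions, $D+1$ terms suffice to estimate differences of in-sample losses with error $o(n)$. Selection and averaging among a fixed number of such estimators are therefore asymptotically optimal when the best loss is of order $n$. Under norm bounds on regressors and coefficients, this extends to tuning the lasso and penalized logit. The off-diagonal restriction cannot be dropped: with group fixed effects and any fixed group size, there are two lasso fits between which no rule chooses optimally.

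Keywords: model selection, model averaging, covariance penalty, heteroskedasticity, many regressors, lasso.

## 1 Introduction and setup

The criterion of Mallows (1973) ranks estimators by their residual sum of squares plus a penalty for overfitting. Li (1987) proved its asymptotic optimality, and Andrews (1991) did so for known heteroskedastic variances. Liu and Okui (2013) gave a feasible version for moderately many regressors. Anatolyev (2021) allowed their number to be proportional to the sample size, using the individual variance estimates of Kline, Saggio and Sølvsten (2020) and Jochmans (2022). He noted that his method is tied to linearity and left nonlinear setups open.

Nonlinearity changes the problem. The expected penalty of a linear estimator depends on the errors only through their variances. For the lasso, a logit fit or a thresholded least squares fit, it depends on the entire distribution of every error. There are $n$ such distributions and one draw from each. With many regressors, the residuals do not estimate the errors consistently either.

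We show that the penalty can nevertheless be estimated, under conditions close to Anatolyev's and one further condition that can be checked from the regressors. Substituting leave-one-out residuals for the errors leaves a bias. This bias is itself the penalty of another estimator, so the substitution can be repeated. Our main finding is that the resulting series asymptotically terminates: an estimator computed in $D$ nonlinear rounds needs at most $D+1$ terms. We also show that the extra condition on the regressors cannot be dropped, whatever criterion is used. To our knowledge, no earlier criterion estimates the in-sample loss of such estimators with unrestricted error distributions and proportionally many fixed regressors. Section 4 discusses the closest work.

Let
$$y_i=g_i+e_i,\qquad i=1,\dots,n,$$
where the errors $e_i$ are independent with mean zero. All statements are conditional on the regressors, so $g$ is nonrandom. Let $P$ be the projection matrix of a large linear model with regressors $z_i$, and let $M=I_n-P$. This model serves only to supply residuals. The candidates are estimators $\hat g(q)$ of $g$, indexed by a finite set $Q$, with losses
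$$L(q)=\|\hat g(q)-g\|^2 .$$
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For any array, $\|\cdot\|_F$ is the square root of the sum of squared moduli of its entries.

## 2 Generalized and nonlinear Mallows criteria

For any estimator $f(y)$,
$$\|y-f(y)\|^2+2e'f(y)=\|f(y)-g\|^2+\|e\|^2+2e'g. \tag{1}$$
The last two terms are common to all estimators. The task is therefore to estimate the ideal penalty $e'f(y)$.

Let $r_i=(My)_i/M_{ii}$ be the leave-one-out residual. Then $r=(I_n-W)y$, where
$$W_{ij}=P_{ij}/M_{ii}\quad(j\ne i),\qquad W_{ii}=0 .$$
For a projection $f(y)=Ay$, the feasible generalized Mallows criterion of Anatolyev (2021) replaces $e'f(y)$ by
$$\sum_{i=1}^nA_{ii}\,y_ir_i. \tag{2}$$

For a function $u$ of $y$, let $Z_ju$ be the same function evaluated with $y_j$ set to zero, and put $\Delta_ju=u-Z_ju$. Since $Z_jf_j$ is independent of $e_j$, the ideal penalty has the same mean as $e'd$, where $d_j=\Delta_jf_j$. If $Mg=0$, then $e=r+We$, and so
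$$e'd=r'd+e'(W'd).$$
The first term is observable. The second is the ideal penalty of the new estimator $W'd$. Repeating this step $K$ times and keeping the observable terms gives
$$\pi_K(f)=\sum_{k=1}^K\ \sum_{j_1,\dots,j_k=1}^nW_{j_1j_2}\cdots W_{j_{k-1}j_k}\,r_{j_k}\,\Delta_{j_1}\cdots\Delta_{j_k}f_{j_1}(y). \tag{3}$$
For $k=1$ the product of entries of $W$ is empty and equals one.

The following randomized version handles nonsmooth estimators and avoids the multiple sums. Fix $\delta\in(0,1/2]$. Draw independent variables $\theta_{kj}$, $k\le K$, $j\le n$, equal to $0$ with probability $\delta$ and to $1/(1-\delta)$ otherwise. Put
$$y_j^*=y_j\prod_{k=1}^K\theta_{kj},\qquad \xi_{kj}=1-\frac{1\{\theta_{kj}=0\}}{\delta},\qquad \Xi_k=\operatorname{diag}(\xi_{k1},\dots,\xi_{kn}).$$
Starting from $\tilde e^0=0$, compute $\tilde e^k=\Xi_k(r+W\tilde e^{k-1})$ for $k=1,\dots,K$, and define
$$\pi_{K,\delta}(f)=E^*\big[f(y^*)'\tilde e^K\big], \tag{4}$$
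where $E^*$ averages over the $\theta_{kj}$. As with the bootstrap, $E^*$ can be approximated by simulation. Each draw costs one refit and at most $K$ multiplications by $W$.

The *nonlinear Mallows criterion* is $\|y-f(y)\|^2+2\pi_{K,\delta}(f)$. When $f(y)=Ay$, both (3) and (4) equal (2) exactly, for every $K$ and $\delta$; see Appendix C.

## 3 Asymptotic optimality

**Assumption 1** *There are a constant $C_0\ge1$ and numbers $\epsilon_n\in[n^{-1/2},1]$ such that*

*(i) $\max_iE[e_i^4]\le C_0$ and $n^{-1}\sum_ig_i^4\le C_0$;*

*(ii) $\min_iM_{ii}\ge1/C_0$;*

*(iii) $g'Mg\le n\epsilon_n^2$;*

*(iv) $\max_{i\ne j}|P_{ij}|\le\epsilon_n$.*

The bounds below are informative when $\epsilon_n\to0$. Parts (i)–(iii) parallel the conditions of Anatolyev (2021), except that we use a fourth moment of $g_i$. Part (iv) is the new condition. It leaves the leverages $P_{ii}$ free to be large and unequal.

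For example, let the $z_i$ be independent with uniformly sub-Gaussian linear forms. Suppose that, with probability approaching one, every matrix $G_i=\sum_{j\ne i}z_jz_j'$ has eigenvalues at least $cn$. We have $1/M_{ii}=1+z_i'G_i^{-1}z_i$ and $W_{ij}=z_i'G_i^{-1}z_j$. The vector $G_i^{-1}z_j$ is independent of $z_i$, and its squared norm is at most $1/(cn)$ on the eigenvalue event. Hence, with probability approaching one, (ii) holds and $\max_{i\neq j}|P_{ij}|\le C\sqrt{(\log n)/n}$. This covers Gaussian regressors with $\dim(z_i)/n$ bounded below one, also after each $z_i$ is rescaled by a factor bounded away from zero and infinity.

Our basic class of estimators is modeled on the general first-order methods of Celentano, Montanari and Wu (2020).

**Definition 1** *Let $\Lambda\ge1$. A map $f:\mathbb R^n\to\mathbb R^n$ is $(D,\Lambda)$-layered if*
$$h^0=\phi^0(y),\qquad h^\ell=\phi^\ell(A^\ell h^{\ell-1})\quad(\ell=1,\dots,D),\qquad f(y)=A^{D+1}h^D .$$
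*Each $A^\ell$ is a nonrandom matrix with at most $\Lambda n$ rows and $\|A^\ell\|\le\Lambda$. Each $\phi^\ell$ applies to every coordinate its own $\Lambda$-Lipschitz function, and $\|\phi^\ell(0)\|\le\Lambda\sqrt n$. The map is smooth if the coordinate functions of $\phi^1,\dots,\phi^D$ have $m$th derivatives bounded by constants $\Lambda_m$, for all $m\ge2$.*

The matrices may depend on the regressors in any way, and no analog of Assumption 1(iv) is imposed on them. Identity coordinates can carry $y$ and earlier iterates forward. Linear estimators of bounded norm have $D=0$, and a least squares fit clipped to an interval around zero has $D=1$.

All proofs are in the Appendix.

**Theorem 1.** *Let Assumption 1 hold, let $f$ be $(D,\Lambda)$-layered, and let $K\ge D+1$.*

*(a) If $f$ is smooth, then*
$$\frac1nE\big|\pi_K(f)-e'f(y)\big|\le C\,\epsilon_n\,E\big[(1+\max_i|y_i|)^c\big].$$

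*(b) Without smoothness, for every $\delta\in(0,1/2]$,*
$$\frac1nE\big|\pi_{K,\delta}(f)-e'f(y)\big|\le C\big(\sqrt\delta+\delta^{-K/2}\epsilon_n^{\kappa}\big).$$
*Replacing $E^*$ by an average over $N$ independent draws adds at most $C\delta^{-K/2}N^{-1/2}$.*

*The exponents $c,\kappa>0$ depend only on $D$ and $K$. The constant $C$ depends only on $C_0,D,\Lambda,K$ and, in (a), the $\Lambda_m$.*

For the random designs above, with $Mg=0$ and uniformly sub-exponential outcomes, part (a) gives the rate $n^{-1/2}$ up to logarithms. The bound in (b) vanishes whenever
$$\epsilon_n\to0,\qquad\delta_n\to0,\qquad \log\delta_n/\log\epsilon_n\to0. \tag{5}$$
If $\epsilon_n$ decays like some power of $n$, then $\delta_n=1/\log n$ works without knowledge of that power.

Estimators defined by convex optimization are often limits of layered ones. To cover them, we compute the penalty from an approximation.

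**Assumption 2** *For every integer $m\ge1$ and every $q\in Q$ there is a known $(D_m,\Lambda^{(m)})$-layered map $f_{m,q}$ such that*
$$E\max_{q\in Q}\|\hat g(q)-f_{m,q}(y)\|^2\le C_1n/m^2 .$$
*For given $m$, at most $N_m$ of these maps are distinct. The numbers $D_m,\Lambda^{(m)},N_m$ do not depend on $n$, and $C_1$ depends on neither $m$ nor $n$.*

The size of $Q$ is unrestricted. A fixed number of layered candidates, with constants not depending on $n$, satisfy the assumption with $f_{m,q}(y)=\hat g(q)$. Penalized regressions give another example. Let $\hat g=\psi'(X\hat\beta)$, with $\psi'$ applied coordinatewise, where $X$ has rows $x_i'$ and $\hat\beta$ minimizes
$$\sum_{i=1}^n\{\psi(x_i'\beta)-y_ix_i'\beta\}+\lambda_1\|\beta\|_1+\tfrac12\lambda_2\|\beta\|^2. \tag{6}$$
The choice $\psi(t)=t^2/2$ gives the lasso and elastic net, and $\psi(t)=\log(1+\exp t)$ gives penalized logit.

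**Proposition 1.** *Let Assumption 1(i) hold. Take a fixed number of pairs $(X,\psi)$, where $X$ has at most $Cn$ columns, $\|X\|\le1$, $\psi$ is convex, $\psi'$ is 1-Lipschitz, and $|\psi'(0)|\le1$. For each pair take any finite set of values $(\lambda_1,\lambda_2)\in[0,C]^2$. If the minimizers exist and $E\max_q\|\hat\beta(q)\|^2\le Cn$, these candidates satisfy Assumption 2.*

*The condition on the minimizers holds automatically if $\lambda_2$ is bounded away from zero. It also holds if $\psi(t)=t^2/2$ and the eigenvalues of $X'X$ are bounded away from zero.*

Let $\mathcal A$ be the unit simplex over $Q$ (averaging) or its set of vertices (selection). For $\alpha\in\mathcal A$, put $\hat g(\alpha)=\sum_q\alpha_q\hat g(q)$ and $L(\alpha)=\|\hat g(\alpha)-g\|^2$. Let $\hat\alpha$ minimize over $\mathcal A$ the criterion
$$NC_p(\alpha)=\|y-\hat g(\alpha)\|^2+2\sum_{q\in Q}\alpha_q\,\pi_{D_m+1,\delta_n}(f_{m,q}). \tag{7}$$

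**Theorem 2.** *Let Assumptions 1 and 2 and condition (5) hold. There is a sequence $\bar m_n\to\infty$, depending only on $\epsilon_n$, $\delta_n$ and the constants in the assumptions, such that for any $m=m_n\to\infty$ with $m_n\le\bar m_n$,*
$$E\Big[L(\hat\alpha)-\min_{\alpha\in\mathcal A}L(\alpha)\Big]=o(n).$$
*If also $\min_{\alpha}L(\alpha)\ge cn$ with probability approaching one, for some $c>0$, then*
$$\frac{L(\hat\alpha)}{\min_{\alpha\in\mathcal A}L(\alpha)}\xrightarrow{P}1 .$$

The last condition is the counterpart of Anatolyev's requirement that all risks be of order $n$. When $f_{m,q}(y)=\hat g(q)$ and the depth is fixed, $m$ plays no role.

## 4 Alternative penalties

The first term of (3) is the direct extension of (2), and it does not suffice. Let $g=0$, let the errors be standard normal, and let $f(y)$ be $Py$ clipped coordinatewise to $[-1,1]$. Then $(Py)_i=P_{ii}e_i+M_{ii}(We)_i$, where $(We)_i$ is independent of $e_i$ and has variance $P_{ii}/M_{ii}$. Gaussian integration by parts gives, for a standard normal $\zeta$,
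$$E\big[\pi_1(f)-e'f(y)\big]=-\sum_iE\big[(We)_i\Delta_if_i\big]=\sum_iP_{ii}\Pr\Big\{\frac1{\sqrt{P_{ii}}}<|\zeta|\le\frac1{\sqrt{P_{ii}M_{ii}}}\Big\}.$$
When all leverages equal $1/2$, this bias is about $0.056n$, however small the off-diagonal entries of $P$ are.

The usual penalties for nonlinear estimators need information about the error distribution. Stein's (1981) formula, the coupled bootstrap of Oliveira, Lei and Tibshirani (2021), and its extension by Fry and Taylor (2023) use Gaussian errors with a given covariance matrix. Efron's (2004) parametric bootstrap needs a model from which to simulate. Fathi, Goldstein, Reinert and Saumard (2022) bound the bias of Stein's formula under non-Gaussian errors with given covariance.

Other methods restrict the estimator or change the target. Batson and Royer (2019) allow unknown noise but require that $f_i$ not depend on $y_i$. Tachella, Davies and Jacques (2024) handle an unknown noise level by imposing zero expected divergence. The criteria of Xu, Maleki, Rahnama Rad and Hsu (2019) and Tan and Bellec (2026) estimate prediction error at a new random regressor. With many regressors, that is a different quantity from $L(q)$.

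Several of our tools have precedents. The chain sums in (3) resemble the higher-order influence functions of Robins, Li, Tchetgen Tchetgen and van der Vaart (2008). Masking outcomes is the device of Batson and Royer (2019), and the use of a fresh mask at each step recalls the golfing scheme of Gross (2011). Our array bounds are related to the graph-sum bounds of Mingo and Speicher (2012) and to the diagram analysis of first-order methods by Gorini, Jones, Kunisky and Pesenti (2026).

## 5 Impossibility with small groups

Linear candidates do not need Assumption 1(iv). For nonlinear ones, it cannot be replaced by any fixed positive bound on the off-diagonal entries.

Split the sample into groups of fixed size $T\ge2$, and let the regressors be the group dummies. Then $M_{ii}=1-1/T$ and $\max_{i\ne j}|P_{ij}|=1/T$. Let $\mathcal P_n$ be the set of distributions under which the $y_i$ are independent, $|y_i|\le2$, and $Mg=0$.

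**Theorem 3.** *For every $T\ge2$ there are a constant $c_T>0$ and two lasso fits on the group dummies, with fixed tuning parameters, such that every rule $\hat q$ for choosing between them, randomized or not, satisfies*
$$\liminf_{n\to\infty}\ \sup_{\mathcal P_n}\ \Pr\Big\{L(\hat q)-\min_qL(q)\ge c_Tn\Big\}\ge\frac12 .$$

Both fits are $(1,1)$-layered, and their losses are at most $16n$. Hence the loss ratio cannot converge to one uniformly. In the same design, (2) is an unbiased penalty for every linear candidate.

## 6 Concluding remarks

The residuals of one large linear model can be used to rank a broad class of nonlinear estimators, with no model for the error distributions. The regressors must then satisfy a condition that linear theory does not need.

The results have limits. The nonlinearity is in the estimators, and the mean must still be close to a linear span. Thus logit is covered as a way of fitting such a mean, not as an arbitrary true model. Our constants grow quickly with $D$, so for the exact lasso Theorem 2 gives no useful rate, and we have not studied finite-sample performance. We do not know whether a consistent penalty exists for every Lipschitz estimator under Assumption 1.

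## Appendix

Put $w=\max_{i,j}|W_{ij}|$ and $\rho=(I_n-W)g$. Since $I_n-W=\operatorname{diag}(M_{ii})^{-1}M$, Assumption 1 gives
$$\|W\|\le1+C_0,\qquad w\le C_0\epsilon_n,\qquad\|\rho\|\le C_0\sqrt n\,\epsilon_n. \tag{8}$$

### A. Termination of the series

This part is deterministic, and $y$ is fixed. For $B\ge1$, call a layered map *$B$-regular at $y$* if

- $\max_j|\phi_j^0(y_j)-\phi_j^0(0)|\le\Lambda B$, and
- the coordinate functions of $\phi^1,\dots,\phi^D$ have $m$th derivatives bounded by $\Lambda_mB^m$ for all $m\ge2$.

Throughout this part, $f$ is $B$-regular at $y$. The symbol $\lesssim$ hides a factor $CB^c$. Here $c$ depends only on $D$ and the order $k$ of the differences involved, while $C$ may also depend on $C_0$, $\Lambda$ and the $\Lambda_m$.

Write $[k]=\{1,\dots,k\}$ and $J=(j_1,\dots,j_k)\in[n]^k$, with repeated indices allowed. For a scalar function $u$, let $\nabla^ku$ be the array with entries $\Delta_{j_1}\cdots\Delta_{j_k}u(y)$. For a vector function $h$, let $\nabla^kh$ be the matrix whose $l$th row is $\nabla^kh_l$, and set $\nabla^0h=h(y)$. For a nonempty set of positions $S\subset[k]$, put
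$$u_S=\prod_{a\in S}(Z_{j_a}-I)\,u(y).$$
This array is indexed by $J_S=(j_a)_{a\in S}$ and equals $(-1)^{|S|}\nabla^{|S|}u$. A *cover* is a collection of distinct nonempty subsets of $[k]$ whose union is $[k]$.

**Lemma 1.** *Let $k\ge1$, and let $\phi$ be a coordinate function of some $\phi^\ell$, $\ell\ge1$. Suppose that all entries of all arrays $u_S$ are bounded by $R$, where $1\le R\lesssim1$. Then*
$$(\phi\circ u)_{[k]}=\sum_{\nu\in\mathbb Z}c_\nu\sum_{\text{covers }\mathcal C}\ \prod_{S\in\mathcal C}F_S,\qquad F_S=\exp(\mathrm i\omega u_S)-1,\quad\omega=\frac{\nu}{2^kR}. \tag{9}$$
*The coefficients $c_\nu$ do not depend on $J$, and $|c_\nu|\lesssim(1+|\nu|)^{-2^{k+1}-2}$.*

*Proof.* For $V\subset[k]$ we have $\prod_{a\in V}Z_{j_a}u=u+t_V$, where $t_V=\sum_{\emptyset\ne S\subset V}u_S$. Thus $|t_V|\le R'=2^kR$, and
$$(\phi\circ u)_{[k]}=\sum_{V\subset[k]}(-1)^{k-|V|}\{\phi(u+t_V)-\phi(u)\}.$$
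Fix a smooth function $\chi$ equal to one on $[-1,1]$ and supported in $(-2,2)$. Expand $\chi(t/R')\{\phi(u+t)-\phi(u)\}$ on $[-\pi R',\pi R']$ in its Fourier series $\sum_\nu c_\nu\exp(\mathrm i\nu t/R')$. This function and its derivatives up to order $2^{k+1}+2$ are $\lesssim1$, whatever the value of $u(y)$. Integration by parts gives the bound on $c_\nu$.

Finally,
$$\exp(\mathrm i\omega t_V)=\prod_{\emptyset\ne S\subset V}(1+F_S).$$
On expanding this product, the alternating sum over $V$ retains exactly the collections whose union is $[k]$. ∎

**Lemma 2.** *For every $k\ge1$ and $0\le\ell\le D$, $\|\nabla^kh^\ell\|\lesssim1$. Consequently, $\|\nabla^kf\|_F\lesssim\sqrt n$ for every $k\ge0$.*

*Proof.* Row $l$ of $\nabla^kh^0$ has at most one nonzero entry. It lies in column $(l,\dots,l)$ and is bounded by $\Lambda B$. This proves the case $\ell=0$.

Suppose the claim holds for $\ell-1$, and put $\eta=A^\ell h^{\ell-1}$. Choose $1\le R\lesssim1$ bounding $\|\nabla^s\eta\|$ for $1\le s\le k$. Apply Lemma 1 to each coordinate $\eta_l$ with this common $R$.

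For a real matrix $G$ with $\|G\|\le R$, the entrywise function $\exp(\mathrm i\omega G)-1$ differs from $\mathrm i\omega G$ by a matrix with entries bounded by $\omega^2G_{lj}^2/2$. The absolute row and column sums of this difference are at most $\omega^2R^2/2$, and hence so is its spectral norm. Each $F_S$, viewed as a matrix with rows $l$ and columns $J_S$, therefore has norm at most $(1+|\nu|)^2$.

For a cover $\mathcal C$, the map $J\mapsto(J_S)_{S\in\mathcal C}$ is injective. The matrix with entries $\prod_{S\in\mathcal C}F_S(l,J_S)$ is thus a submatrix of the Kronecker product of the $F_S$. Its norm is at most $(1+|\nu|)^{2^{k+1}}$. The coefficients in (9) depend on $l$ but not on $J$, so they act as a diagonal matrix on the left. Summing over covers and $\nu$ completes the induction.

For $k\ge1$, the matrix $\nabla^kf=A^{D+1}\nabla^kh^D$ has $n$ rows, which gives the second claim. For $k=0$, use $\|h^0\|\lesssim\sqrt n$ and Definition 1. ∎

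Fix $b\in\mathbb R^n$. For an array $U$ indexed by $[n]^k$, define the vector $\tau_k(U)$ by
$$\tau_k(U)_{j_1}=\sum_{j_2,\dots,j_k}W_{j_1j_2}\cdots W_{j_{k-1}j_k}\,b_{j_k}\,U_J .$$
The next lemma is where small off-diagonal entries enter.

**Lemma 3.** *Let $S\cup V=[k]$, where each of $S$ and $V$ contains a position larger than one. Let $F$ and $G$ be complex arrays indexed by $J_S$ and $J_V$, and let $FG$ be their entrywise product. Then*
$$\|\tau_k(FG)\|\le w\,\|W\|^{k-2}\,\|b\|_\infty\|F\|_F\|G\|_F .$$

*Proof.* Absorb $b_{j_k}$ into an array that has position $k$. We may then assume that all entries of $b$ equal one.

*Case 1: some position $a\ge2$ belongs to both sets.* Take a complex unit vector $x$, and put $\Omega_J=x_{j_1}W_{j_1j_2}\cdots W_{j_{k-1}j_k}$. Fix $j_a=j$ and bound $|W_{j_{a-1}j}|$ by $w$. Sum over the remaining indices in decreasing order of position. Rows of $W$ have norm at most $\|W\|$, so
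$$\sum_{J:\,j_a=j}|\Omega_J|^2\le w^2\|W\|^{2(k-2)}.$$
Let $F^{(j)}$ and $G^{(j)}$ be the slices with $j_a=j$. The corresponding slice of $FG$ has norm at most $\|F^{(j)}\|_F\|G^{(j)}\|_F$. Applying Cauchy–Schwarz within each slice and then over $j$ gives
$$|x'\tau_k(FG)|\le w\|W\|^{k-2}\sum_j\|F^{(j)}\|_F\|G^{(j)}\|_F\le w\|W\|^{k-2}\|F\|_F\|G\|_F .$$

*Case 2: no position $a\ge2$ belongs to both sets.* By symmetry, assume $k\in V$, and put $a=\max S$. Then $2\le a<k$, $a\notin V$, and $a+1,\dots,k\in V$. Define
$$\tilde G=\sum_{j_{a+1},\dots,j_k}W_{j_aj_{a+1}}\cdots W_{j_{k-1}j_k}\,G .$$
This array has positions $(V\cap[a-1])\cup\{a\}$. By Cauchy–Schwarz, each summation over $j_k,\dots,j_{a+2}$ multiplies its norm by at most $\|W\|$. The last summation applies the matrix $W$ to one index, with the same effect. Thus $\|\tilde G\|_F\le\|W\|^{k-a}\|G\|_F$.

Now $\tau_k(FG)=\tau_a(F\tilde G)$, and position $a$ belongs to both $F$ and $\tilde G$. Case 1 finishes the proof. ∎

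For a vector function $h$, let $\mathcal T_k(h)$ be the matrix with rows $\tau_k(\nabla^kh_l)'$.

**Lemma 4.** *If $k\ge\ell+2$, then $\|\mathcal T_k(h^\ell)\|_F\lesssim\sqrt n\,w\|b\|_\infty$. Consequently, for $k\ge D+2$,*
$$|\operatorname{tr}\mathcal T_k(f)|\lesssim n\,w\|b\|_\infty. \tag{10}$$

*Proof.* The array $\nabla^kh_l^0$ is supported on $(l,\dots,l)$, and $W_{ll}=0$. Hence $\mathcal T_k(h^0)=0$ for $k\ge2$.

Let $\ell\ge1$, $k\ge\ell+2$ and $\eta=A^\ell h^{\ell-1}$. Choose $R$ as in the proof of Lemma 2, and apply (9) to $u=\eta_l$. Then $\|u_S\|_F\le R$ and $\|F_S\|_F\le|\nu|$. Put $S_0=\{2,\dots,k\}$.

Consider first a cover with at least two members that meet $S_0$. Apply Lemma 3, taking for $F$ the factor of one such member and for $G$ the product of all other factors. The norm $\|\cdot\|_F$ of an entrywise product is at most the product of the norms. After summation over $\nu$, these covers contribute $\lesssim w\|b\|_\infty$ to $\|\tau_k(\nabla^kh_l^\ell)\|$.

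The only other covers are $\{[k]\}$, $\{\{1\},[k]\}$ and $\{\{1\},S_0\}$. Their terms add up to
$$(1+F_{\{1\}})F_{[k]}+F_{\{1\}}F_{S_0}.$$
The factor $F_{\{1\}}$ depends only on $j_1$ and is bounded by two, so it can be taken outside $\tau_k$.

For $S=[k]$ and $S=S_0$, write $F_S=\mathrm i\omega u_S+u_SH_S$, where $|H_S|\le\omega^2|u_S|/2$ entrywise. Lemma 3 applies to the products $u_{[k]}\cdot H_{[k]}$ and $(F_{\{1\}}u_{S_0})\cdot H_{S_0}$. These terms again contribute $\lesssim w\|b\|_\infty$. For the linear terms,
$$\tau_k(u_{[k]})=\pm\tau_k(\nabla^k\eta_l),\qquad\tau_k(u_{S_0})=\pm W\tau_{k-1}(\nabla^{k-1}\eta_l).$$
Altogether,
$$\|\tau_k(\nabla^kh_l^\ell)\|\lesssim\|\tau_k(\nabla^k\eta_l)\|+\|\tau_{k-1}(\nabla^{k-1}\eta_l)\|+w\|b\|_\infty .$$
Square this and sum over the at most $\Lambda n$ coordinates. Since $\mathcal T_s(\eta)=A^\ell\mathcal T_s(h^{\ell-1})$,
$$\|\mathcal T_k(h^\ell)\|_F\lesssim\|\mathcal T_k(h^{\ell-1})\|_F+\|\mathcal T_{k-1}(h^{\ell-1})\|_F+\sqrt n\,w\|b\|_\infty .$$
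Both $k$ and $k-1$ are at least $(\ell-1)+2$, so induction proves the first claim. Finally, $\mathcal T_k(f)=A^{D+1}\mathcal T_k(h^D)$ is $n\times n$, and its trace is bounded in modulus by $\sqrt n\,\|\mathcal T_k(f)\|_F$. ∎

### B. Proof of Theorem 1(a)

**Lemma 5.** *Let Assumption 1 hold and $K\ge D+1$. Suppose that $f$ is almost surely $B$-regular at $y$, where $B\ge1$ may be random. For every random vector $b$,*
$$E|\pi_K(f)-e'f(y)|\le C\,E\Big[B^c\big\{n\epsilon_n(1+\|b\|_\infty)+\sqrt n\,\|e-b\|\big\}\Big].$$

*Proof.* We may assume that the right side is finite. Define vector functions of $y$ by
$$v^1=f,\qquad u^k_j=Z_jv^k_j,\qquad d^k_j=\Delta_jv^k_j,\qquad v^{k+1}=W'd^k .$$
By induction,
$$d^k_{j_k}=\sum_{j_1,\dots,j_{k-1}}W_{j_1j_2}\cdots W_{j_{k-1}j_k}\,\Delta_{j_1}\cdots\Delta_{j_k}f_{j_1}. \tag{11}$$
Hence $\pi_K(f)=\sum_{k\le K}r'd^k$ and $b'd^k=\operatorname{tr}\mathcal T_k(f)$. Since $v^k=u^k+d^k$ and $e=r-\rho+We$,
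$$e'v^k=e'u^k+r'd^k-\rho'd^k+e'v^{k+1}.$$
Summing over $k\le K$ and splitting $v^{K+1}$ once more yields the exact identity
$$e'f-\pi_K(f)=\sum_{k=1}^{K+1}e'u^k-\sum_{k=1}^K\rho'd^k+e'd^{K+1}. \tag{12}$$

Multiply (11) by a unit vector and apply Cauchy–Schwarz over $J$, using that columns of $W$ have norm at most $\|W\|$. For any map $f$, this gives $\|d^k\|\le\|W\|^{k-1}\|\nabla^kf\|_F$, and therefore
$$\|u^k\|\le\|v^k\|+\|d^k\|\le\|W\|^{k-1}\big(\|\nabla^{k-1}f\|_F+\|\nabla^kf\|_F\big).$$
The linear operation $f\mapsto u^k$ commutes with $\Delta_l$. The last bound thus also holds with $(\Delta_lf,\Delta_lu^k)$ in place of $(f,u^k)$. Since $\sum_l\|\nabla^s\Delta_lf\|_F^2=\|\nabla^{s+1}f\|_F^2$, Lemma 2 gives
$$\|d^k\|^2+\|u^k\|^2+\sum_l\|\Delta_lu^k\|^2\lesssim n. \tag{13}$$

Consider the first sum in (12), and write $u=u^k$. Each $u_j$ is free of $y_j$. For $j\ne l$,
$$E[e_je_lu_ju_l]=E[e_je_l(\Delta_lu_j)u_l]=E[(e_j\Delta_lu_j)(e_l\Delta_ju_l)].$$
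The first equality holds because $e_j(Z_lu_j)u_l$ is independent of $e_l$. The second holds because $e_l(\Delta_lu_j)(Z_ju_l)$ is independent of $e_j$. This is a discrete analog of the second-order Stein formula; see Bellec and Zhang (2021). Since $\Delta_lu_j$ is also independent of $e_j$,
$$E(e'u)^2\le\max_jE[e_j^2]\cdot E\Big[\|u\|^2+\sum_l\|\Delta_lu\|^2\Big]\le Cn\,E[B^c].$$
As $B\ge1$ and $\sqrt n\le n\epsilon_n$, it follows that $E|e'u|\le Cn\epsilon_nE[B^c]$.

By (8) and (13), each term of the second sum in (12) is $\lesssim n\epsilon_n$. For the last term, note that (10) holds for every $b$, including one that depends on $y$. Since $K+1\ge D+2$,
$$|e'd^{K+1}|\le|b'd^{K+1}|+\|e-b\|\,\|d^{K+1}\|\lesssim n\epsilon_n\|b\|_\infty+\sqrt n\,\|e-b\|.\qquad∎$$

A smooth layered map is $B$-regular at $y$ with $B=1+\|y\|_\infty$. Take $b=e$ in Lemma 5. Because $\|e\|_\infty\le B+E[B]$ and $E[B^c]E[B]\le E[B^{c+1}]$, part (a) follows. ∎

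### C. Proof of Theorem 1(b)

Write $y^*=\Theta y$, where $\Theta$ is diagonal and $\|\Theta\|\le2^K$. Put $\bar f(y)=E^*f(\Theta y)$. Unrolling the recursion for $\tilde e^K$ gives
$$f(y^*)'\tilde e^K=\sum_{k=1}^K\sum_JW_{j_1j_2}\cdots W_{j_{k-1}j_k}\,r_{j_k}\Big(\prod_{a=1}^k\xi_{K-a+1,j_a}\Big)f_{j_1}(y^*).$$
The variables $\theta_{K-a+1,j_a}$, $a\le k$, are independent even when indices repeat. For any function $\varphi$, we have $E^*[\xi_{kj}\varphi(\theta_{kj})]=E^*\varphi(\theta_{kj})-\varphi(0)$. Setting $\theta_{kj}=0$ has the same effect on $y^*$ as setting $y_j=0$. Hence
$$E^*\Big[\Big(\prod_{a=1}^k\xi_{K-a+1,j_a}\Big)f_{j_1}(y^*)\Big]=\Delta_{j_1}\cdots\Delta_{j_k}\bar f_{j_1}(y),$$
and so, for every map $f$,
$$\pi_{K,\delta}(f)=\pi_K(\bar f)=E^*\pi_K(f\circ\Theta). \tag{14}$$
If $f(y)=Ay$, then $\bar f=f$. The terms of (3) with $k\ge2$ vanish because $W_{jj}=0$ and $\Delta_j\Delta_lf=0$ for $j\ne l$. This proves the reduction to (2) stated in Section 2.

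Since $E^*\xi_{kj}^2\le1/\delta$ and $\Xi_k$ is independent of $\tilde e^{k-1}$,
$$E^*\|\tilde e^K\|^2\le C\delta^{-K}\|r\|^2. \tag{15}$$

Fix a nonrandom $B\ge1$. Construct $f_B$ from $f$ by clipping its input to $[-B,B]$ and convolving the coordinate functions of $\phi^1,\dots,\phi^D$ with the $N(0,B^{-2})$ density. Convolution changes a $\Lambda$-Lipschitz function by at most $\Lambda/B$ and bounds its $m$th derivative by $C_m\Lambda B^{m-1}$. For every $\Theta$, the map $f_B\circ\Theta$ is therefore layered of depth $D$ and $B$-regular at every point, with constants depending only on $\Lambda$ and $K$.

Clipping changes a number $t$ by at most $t^2/B$. Propagating these changes through the layers and using Assumption 1(i) gives
$$EE^*\|f(y^*)-f_B(y^*)\|^2\le Cn/B^2. \tag{16}$$

We now make three comparisons. First, (15), (16) and $E\|r\|^2\le Cn$ give
$$E|\pi_{K,\delta}(f)-\pi_{K,\delta}(f_B)|\le Cn\delta^{-K/2}/B .$$
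Second, apply Lemma 5 to $f_B\circ\Theta$ for each fixed $\Theta$, with $b_i=e_i1\{|e_i|\le\epsilon_n^{-1/2}\}$. Here $E\|e-b\|^2\le C_0n\epsilon_n$. By (14),
$$E\big|\pi_{K,\delta}(f_B)-E^*[e'f_B(y^*)]\big|\le CB^cn\sqrt{\epsilon_n}.$$
Third, $f$ is $C$-Lipschitz and $E^*(\Theta_{jj}-1)^2=(1-\delta)^{-K}-1\le C\delta$. Together with (16), this gives
$$E\big|E^*[e'f_B(y^*)]-e'f(y)\big|\le Cn(1/B+\sqrt\delta).$$
Choose $B=\epsilon_n^{-\kappa}$ with $\kappa=1/(2c+2)$. Then $B^c\sqrt{\epsilon_n}=1/B=\epsilon_n^\kappa$, and adding the three bounds proves the inequality in (b).

Finally, $\|f(y^*)\|\le C(\sqrt n+\|y\|)$. By (15), the conditional standard deviation of one simulated draw is at most $C\delta^{-K/2}\|r\|(\sqrt n+\|y\|)$. Its expectation is at most $Cn\delta^{-K/2}$, which proves the claim about $N$ draws. ∎

### D. Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Let $\Gamma=\max_q|\pi_{D_m+1,\delta_n}(f_{m,q})-e'\hat g(q)|$. By (1), for every $\alpha\in\mathcal A$,
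$$\big|NC_p(\alpha)-L(\alpha)-\|e\|^2-2e'g\big|\le2\Gamma .$$
Hence $L(\hat\alpha)-\min_\alpha L(\alpha)\le4\Gamma$. Apply Theorem 1(b) to the at most $N_m$ distinct maps, and bound the approximation error by Cauchy–Schwarz and Assumption 2. This yields
$$\frac{E\Gamma}n\le\frac Cm+a_{m,n},\qquad a_{m,n}=N_mC_m\big(\sqrt{\delta_n}+\delta_n^{-(D_m+1)/2}\epsilon_n^{\kappa_m}\big),$$
where $C$ does not depend on $m$. By (5), $a_{m,n}\to0$ for each fixed $m$. We can therefore choose $\bar m_n\to\infty$ with $\max_{m\le\bar m_n}a_{m,n}\to0$. This proves the first claim. The second follows by Markov's inequality. ∎

*Proof of Proposition 1.* Denote the objective (6) by $\Phi$. Start at $\beta^0=0$ and iterate
$$\beta^{t+1}=\frac{\operatorname{soft}_{\lambda_1}\big(\beta^t+X'\{y-\psi'(X\beta^t)\}\big)}{1+\lambda_2},\qquad\operatorname{soft}_\lambda(s)=\operatorname{sign}(s)(|s|-\lambda)_+ .$$
This is the proximal gradient method with unit step, for a convex objective whose smooth part has a 1-Lipschitz gradient. For this method, Theorem 3.1 of Beck and Teboulle (2009) gives $\Phi(\beta^t)-\Phi(\hat\beta)\le\|\hat\beta\|^2/(2t)$.

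A convex function with 1-Lipschitz derivative satisfies
$$\psi(s)-\psi(\hat s)-\psi'(\hat s)(s-\hat s)\ge\tfrac12\{\psi'(s)-\psi'(\hat s)\}^2 .$$
Combined with the first-order condition for $\hat\beta$, this gives $\Phi(\beta)-\Phi(\hat\beta)\ge\frac12\|\psi'(X\beta)-\hat g\|^2$ for every $\beta$. Thus
$$\|\psi'(X\beta^t)-\hat g\|^2\le\|\hat\beta\|^2/t .$$

Take $t=m^2$. Each iteration consists of the two layers
$$(y,\beta^s)\mapsto\big(y,\beta^s,\psi'(X\beta^s)\big)\mapsto(y,\beta^{s+1}).$$
So $\psi'(X\beta^t)$ is layered of depth $2t+1$, with a constant that does not depend on $n$. By induction on $t$, the norm of $\beta^t$ and its Lipschitz constant in $(\lambda_1,\lambda_2)$ are both at most $C_t(\sqrt n+\|y\|)$. Rounding $(\lambda_1,\lambda_2)$ to a grid of mesh $1/(mC_t)$ gives Assumption 2.

For the last claim, under either condition $\Phi$ is strongly convex with modulus at least some $c>0$. A minimizer therefore exists, and
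$$0\ge\Phi(\hat\beta)-\Phi(0)\ge-(\|y\|+\sqrt n)\|\hat\beta\|+c\|\hat\beta\|^2/2 .$$
Hence $\|\hat\beta\|\le2(\|y\|+\sqrt n)/c$ for all candidates at once. ∎

### E. Proof of Theorem 3

Put $\gamma=1/(4T)$, and take the candidates
$$\hat g(0)=\operatorname{soft}_2(Py),\qquad\hat g(1)=\operatorname{soft}_{2-\gamma}(Py).$$
Soft-thresholded group means are lasso fits on the dummies. We use outcomes in $\{-1,0,2\}$. Then $\hat g(0)=0$, while $\hat g(1)$ equals $\gamma$ in groups whose outcomes all equal 2, and zero elsewhere.

On the points $(-1,0,2)$, define the measures
$$G_\mu=(0.4-\mu,\ 0.4+\mu,\ 0.2),\qquad H=(0.2,\ -0.3,\ 0.1).$$
For $\mu\in\{0,\gamma\}$, both $G_\mu+H$ and $G_\mu-H$ are probability distributions with mean $\mu$.

For each $\varsigma\in\{-1,1\}$, define a prior on $\mathcal P_n$, independently across groups, as follows. Draw independent uniform signs $s_1,\dots,s_T$ and put $s=s_1\cdots s_T$. Set the group mean to $\mu=\gamma(1+\varsigma s)/2$. Give the $t$th outcome in the group the distribution $G_\mu+s_tH$.

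Given $s$, the product of any nonempty proper subset of the signs has mean zero. The distribution of the group's outcomes given $s$ is therefore $G_\mu^{\otimes T}+sH^{\otimes T}$. Averaging over $s$ gives
$$\tfrac12\big(G_0^{\otimes T}+G_\gamma^{\otimes T}\big)$$
for either value of $\varsigma$. The two priors thus generate exactly the same distribution of the data.

The contribution of a group to $L(1)-L(0)$ is
$$T\gamma(\gamma-2\mu)\,1\{\text{all outcomes equal }2\}=-\varsigma\,T\gamma^2\,s\,1\{\text{all outcomes equal }2\}.$$
Since $E\prod_ts_t(0.2+0.1s_t)=10^{-T}$, the law of large numbers gives, under prior $\varsigma$,
$$\frac{L(1)-L(0)}n\xrightarrow{P}-\varsigma\,\gamma^210^{-T}.$$

The two priors therefore favor different candidates. Any rule $\hat q$ has the same distribution under both, so under one of them it picks the disfavored candidate with probability at least $1/2$. Under that prior, its excess loss is at least $c_Tn$ with probability at least $1/2-o(1)$, where $c_T=\gamma^210^{-T}/2$. The supremum of this probability over $\mathcal P_n$ is at least its prior average. ∎
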